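# Global error bounds for MPCC penalty approaches to a class of MINLPs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We bound the objective value of the binary point that a complementarity penalty method returns for a mixed-integer nonlinear program. The $p$ binary variables are confined to a 0/1-polytope, on which the continuous subproblem is assumed solvable. Let $\Gamma$ be the largest integrality gap over all fixed charges. Suppose the reduced objective is a convex polynomial of degree $d$. Then the Fischer–Burmeister penalty method, started at the relaxed solution and run with any descent solver that returns second-order points, loses $O(d^2\log p)\,\Gamma$, up to a term that vanishes with the initial penalty parameter. For convex quadratics the worst case over such runs is $\Theta(\log p)\,\Gamma$, whereas following the relaxation path can lose $\Theta(p^2)\,\Gamma$. For arbitrary continuous convex objectives and independent disjunctions, a penalty method with random weights loses in expectation $O(\log p)$ times a gap that also ranges over sub-boxes. For this class, no algorithm with polynomially many first-order queries achieves $o(p/\log p)\,\Gamma$.

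**Keywords.** mixed-integer nonlinear programs, complementarity constraints, penalty methods, integrality gap, discrepancy

**AMS Subject Classification.** 90C11, 90C30, 90C33, 90C59

## 1 Introduction

This paper is about problems of the form

$$
(MINLP)\qquad \min\ f(x,y)\quad\text{s.t.}\quad h(x,y)=0,\quad g(x,y)\ge 0,\quad y\in P\cap\{0,1\}^p. \tag{1}
$$

Here $x$ is continuous, $p\ge2$, and $P$ is a polytope with vertices in $\{0,1\}^p$ that carries the logical constraints. It is the cube for free binary variables and a product of simplices for independent disjunctions. It may also be an assignment, flow or matching polytope. We assume that the *reduced objective*

$$
v(y):=\min\{f(x,y): h(x,y)=0,\ g(x,y)\ge0\}
$$

is attained for all $y\in P$ and is continuous on $P$. The value $v^*:=\min_P v$ is a lower bound for (1).

The MPCC approach [19, 4, 10] expresses integrality as $0\le y\perp \mathbf 1-y\ge0$. The violation in one coordinate is measured by the Fischer–Burmeister, minimum or product function,

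$$
\psi_{FB}(t)=1-\sqrt{t^2+(1-t)^2},\qquad \psi_{Min}(t)=\min(t,1-t),\qquad \psi_{Prod}(t)=t(1-t). \tag{2}
$$

A local solver is then applied to one of the families

$$
NLP(\mu)\qquad \min_{y\in P}\ v(y)\quad\text{s.t.}\quad \psi(y_j)\le\mu\quad(1\le j\le p),
$$

$$
PEN(\rho)\qquad \min_{y\in P}\ v(y)+\rho\,\Psi(y),\qquad \Psi(y):=\sum_{j=1}^p\psi(y_j),
$$

with $\mu\to0$ or $\rho\to\infty$.

Concave penalties for binary variables go back to Raghavachari [16]. Herty and Steffensen [10] analyse feasibility, stationarity and local convergence for both families; see also [18, 11, 20]. Such results leave the quality of the computed solution undetermined, because every binary point is isolated and hence locally optimal. In the tests of [10], neither approach reached the best known value for more than 11% of the problems.

We ask how far the computed point can be from optimal. For a polytope $Q$ and a continuous function $w$ define

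$$
\Gamma_Q(w):=\sup_{c\in\mathbb R^p}\Big[\min_{y\in\operatorname{vert}Q}\big(w(y)+c^Ty\big)-\min_{y\in Q}\big(w(y)+c^Ty\big)\Big], \tag{3}
$$

and write $\Gamma:=\Gamma_P$. Thus $\Gamma(v)$ is the largest integrality gap of (1) over all fixed charges $c$. Even complete enumeration cannot guarantee a smaller distance to the relaxed value for all $c$.

The main finding is that the penalty approach comes within a logarithmic factor of this benchmark. In the following list we omit a term that vanishes with the initial penalty parameter.

- Let $v$ be a convex polynomial of degree $d$ and let $P$ be any 0/1-polytope. Use $\psi_{FB}$ or $\psi_{Prod}$, start at the relaxed solution, and let the solver descend to second-order points. Then the method yields a binary $Y\in P$ with $v(Y)\le v^*+O(d^2\log p)\,\Gamma(v)$ (Theorem 3.2). For nonconvex $v\in C^2$, the loss relative to the starting point is bounded through the gaps of the quadratic models of $v$ (Theorem 3.1).
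- For convex quadratics, some runs of this kind do lose a factor of order $\log p$ (Theorem 3.3). Following the relaxation path, or the penalty path with $\psi_{Min}$, can lose a factor $p^2/8$ (Theorem 2.1).
- Let $v$ be any continuous convex function on a product of simplices. A linearized penalty method with random weights loses in expectation $O(\log p)$ times a gap that also ranges over sub-boxes (Theorem 4.1). In the oracle model this gap cannot be replaced by $\Gamma(v)$ (Theorem 4.2).

The closest guarantees that we know come from discrepancy theory. They concern $v(y)=\|A(y-y^0)\|$ on the cube and use algorithms designed for that purpose. Relative to the hereditary discrepancy [14] of an $m\times p$ matrix $A$, the factors are $O(\sqrt{\log m\log p})$ for $\ell_\infty$ by Bansal's method [2], $O(\sqrt{\log p})$ for $\ell_2$ by Larsen [12], and $O(\log p)$ for any norm by Dadush, Nikolov, Talwar and Tomczak-Jaegermann [5]. All three bounds follow from our theorems (Remarks 3.3 and 4.1). Discrepancy rounding under matroid constraints is studied in [3].

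Some ingredients have precedents. Directions of small curvature are used in [12, 15], and randomly perturbed convex programs in [17, 8]. Linearized concave penalties and random perturbations are familiar from the feasibility pump [9, 6].

The notation is as follows. We write $|\cdot|$ for the Euclidean norm, $F(y)$ for the smallest face of $P$ containing $y$, and

$$
s(y):=\sum_{j=1}^p y_j(1-y_j).
$$

A *rounding* of $y\in Q$ is a random vertex $Z$ of $Q$ with $\mathbb EZ=y$. It lies almost surely in every face that contains $y$. For $Q=P$ it satisfies $\mathbb E|Z-y|^2=s(y)$.

## 2 The integrality gap and the relaxation approach

### 2.1 Properties of $\Gamma$

For $y\in Q$ put

$$
\Gamma_Q(w,y):=\min\{\mathbb E\,w(Z): Z\text{ a rounding of }y\}-w(y).
$$

**Lemma 2.1.** *It holds that $\Gamma_Q(w)=\max_{y\in Q}\Gamma_Q(w,y)$.*

*Proof.* The function $\hat w:=w+\Gamma_Q(w,\cdot)$ is the value function of a linear program, so it is convex and polyhedral on $Q$. The first minimum in (3) equals $\min_Q(\hat w+c^Ty)$. This gives "$\le$". For "$\ge$", fix $y$ and let $-c$ be a subgradient of $\hat w$ at $y$. Then the bracket in (3) is at least $\hat w(y)-w(y)$. □

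**Lemma 2.2.** *Let $y\in P$ and $Y\in\{0,1\}^p$ satisfy $\|y-Y\|_1\le\frac12$. Then $Y\in P$ and*

$$
v(Y)-v^*\le 2\big(v(y)-v^*+\Gamma(v)\big).
$$

*Proof.* Take a rounding $Z$ of $y$ with $\mathbb Ev(Z)\le v(y)+\Gamma(v)$. Since $Y$ is binary,

$$
\Pr(Z\ne Y)\le\mathbb E\|Z-Y\|_1=\|y-Y\|_1\le\tfrac12 .
$$

Hence $Y\in P$. As $v(Z)\ge v^*$, we obtain $\frac12(v(Y)-v^*)\le\mathbb Ev(Z)-v^*$. □

**Example 2.1.** Let $y\in[0,1]^p$, put $\sigma_j=y_1+\dots+y_j$ and $\sigma_0=0$, and let $\xi$ be uniform on $[0,1)$. Systematic sampling, $Z_j:=\lfloor\sigma_j+\xi\rfloor-\lfloor\sigma_{j-1}+\xi\rfloor$, gives a rounding of $y$. Each partial sum $Z_1+\dots+Z_j$ takes at most two adjacent values, so its variance is at most $\frac14$.

### 2.2 Error of the relaxation approximation

Let $P=[0,1]^p$. For each function in (2), the feasible set of $NLP(\mu)$ with $\mu=\psi(t)$ and $0\le t\le\frac12$ is

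$$
\mathcal Z(t)=\big([0,t]\cup[1-t,1]\big)^p .
$$

**Theorem 2.1.**

1. *Let $v$ be a convex quadratic with minimizer $y^0$ on the cube. Let $y(t)\in\mathcal Z(t)$, $0\le t\le\frac12$, be a continuous path with $y(\frac12)=y^0$. Then $v(y(0))\le v^*+p^2\,\Gamma(v)$.*
2. *There is a strictly convex quadratic for which every such path, including one of strict local minimizers, ends with $v(y(0))\ge v^*+\frac18p^2\,\Gamma(v)$. For the same $v$, the problems $PEN(\rho)$ with $\psi_{Min}$ have a continuous path of strict local minimizers from $y^0$ to the same end point.*

*Proof.* For $t<\frac12$ no coordinate of $y(t)$ equals $\frac12$. Hence $\Delta:=y(0)-y^0$ satisfies $|\Delta_j|\le\frac12$. In particular $\Delta_j=0$ whenever $y_j^0$ is binary, so $\nabla v(y^0)^T\Delta=0$. Let $H=\frac12\nabla^2v$. Lemma 2.1 at the midpoint of an edge gives $H_{jj}\le4\Gamma(v)$. Therefore

$$
v(y(0))-v^*=\Delta^TH\Delta\le\Big(\sum_j|\Delta_j|\sqrt{H_{jj}}\Big)^2\le p^2\,\Gamma(v).
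$$

For the second part let $y^0=\frac14\mathbf 1$ and

$$
v(y)=\big(\mathbf 1^T(y-y^0)\big)^2+\tfrac1p|y-y^0|^2 .
$$

Example 2.1 gives $\Gamma(v)\le\frac12$. Since $|\Delta_j|\le\frac12$, every path ends at $0$, where $v(0)\ge p^2/16$.

By symmetry and strict convexity, $\min(t,\frac14)\mathbf 1$ is the unique minimizer of $v$ on $[0,t]^p$. This gives the path of strict local minimizers. Likewise,

$$
\max\Big(0,\ \frac14-\frac{\rho p}{2(p^2+1)}\Big)\mathbf 1
$$

is the unique minimizer of $v+\rho\mathbf 1^Ty$ on $[0,\frac12]^p$. On this set that function is the objective of $PEN(\rho)$ with $\psi_{Min}$. □

## 3 The penalty approach to smooth MINLPs

In this section $P$ is an arbitrary 0/1-polytope.

**Assumptions 3.1.**

1. *The function $v$ is twice continuously differentiable near $P$.*
2. *The function $\psi\in C^2[0,1]$ vanishes at $0$ and $1$, and there are $\alpha,\beta>0$ with $\psi''(t)\le-2\alpha$ and $\psi(t)\le\beta t(1-t)$.*

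**Remark 3.1.** For $\psi_{Prod}$ we have $\alpha=\beta=1$. For $\psi_{FB}$ we may take $\alpha=\frac12$ and $\beta=\frac65$. Indeed, with $\tau=t(1-t)\le\frac14$ one finds $\psi_{FB}''=-(1-2\tau)^{-3/2}$ and $\psi_{FB}=2\tau/(1+\sqrt{1-2\tau})$.

**Definition 3.1.** Let $y^0\in P$, $\rho_1>0$, $q>1$ and $\rho_r=\rho_1q^{r-1}$. A sequence $y^1,y^2,\dots$ in $P$ is a *run* if for all $r\ge1$

$$
v(y^r)+\rho_r\Psi(y^r)\le v(y^{r-1})+\rho_r\Psi(y^{r-1}), \tag{4}
$$

$$
\Delta^T\nabla^2(v+\rho_r\Psi)(y^r)\,\Delta\ge0\qquad\text{for all }\Delta\text{ parallel to }F(y^r). \tag{5}
$$

Condition (4) holds for a warm-started descent method. Condition (5) is the weak second-order necessary condition and holds at every local minimizer. No subproblem has to be solved globally. We put

$$
K:=\frac\beta\alpha\Big(1+(q-1)(2+\log_qp)\Big).
$$

### 3.1 Feasibility and optimality of the end point

The curvature needed to keep a point fractional forces an integrality gap. To make this precise, let $v_y$ be the second-order Taylor polynomial of $v$ at $y$.

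**Lemma 3.1.** *Let $y$ satisfy (5) with parameter $\rho$. Then*

$$
\alpha\rho\,s(y)\le\Gamma(v_y,y).
$$

*If $y$ is not binary, then also $\alpha\rho\le4\,\Gamma(v_y)$.*

*Proof.* Let $z\in F(y)$ and let $Z$ be any rounding of $z$. Then $Z-z$ is parallel to $F(y)$ and has mean zero. By (5) and $\psi''\le-2\alpha$,

$$
\mathbb Ev_y(Z)-v_y(z)=\tfrac12\mathbb E\,(Z-z)^T\nabla^2v(y)(Z-z)\ge\alpha\rho\,\mathbb E|Z-z|^2=\alpha\rho\,s(z).
$$

Thus $\Gamma(v_y,z)\ge\alpha\rho\,s(z)$. The choice $z=y$ gives the first claim. If $y$ is not binary, let $z$ be the midpoint of two distinct vertices of $F(y)$. Then $s(z)\ge\frac14$, and Lemma 2.1 gives the second claim. □

**Lemma 3.2.** *Let $\gamma\ge\alpha p\rho_1/4$, and suppose a run satisfies $\alpha\rho_rs(y^r)\le\gamma$ for all $r\ge1$. Let $R$ be the first index with $\rho_R>4\gamma/\alpha$. Then*

$$
v(y^r)\le v(y^0)+K\gamma\qquad(1\le r\le R).
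$$

*Proof.* Put $\rho_0=0$ and $W_r=v(y^r)+\rho_r\Psi(y^r)$. Since $\Psi\ge0$, it suffices to bound $W_r$. By (4),

$$
W_{r+1}\le W_r+(\rho_{r+1}-\rho_r)\Psi(y^r). \tag{6}
$$

Let $r_0\ge1$ be the last index with $\rho_{r_0}\le4\gamma/(\alpha p)$. As $\Psi\le\beta p/4$, summing (6) gives $W_r\le v(y^0)+\beta\gamma/\alpha$ for $r\le r_0$. Each later step adds at most

$$
(q-1)\rho_r\Psi(y^r)\le(q-1)\beta\rho_rs(y^r)\le(q-1)\beta\gamma/\alpha .
$$

Finally, $\rho_{r_0}>4\gamma/(\alpha pq)$ and $\rho_R\le4q\gamma/\alpha$. Hence $R-r_0<2+\log_qp$. □

**Theorem 3.1.** *Let Assumptions 3.1 hold and put*

$$
\gamma:=\max\Big\{\sup_{y\in P}\Gamma(v_y),\ \tfrac14\alpha p\rho_1\Big\}.
$$

*Every run reaches a binary point within $2+\log_q\big(4\gamma/(\alpha\rho_1)\big)$ steps. The first such point $Y$ satisfies*

$$
v(Y)\le v(y^0)+K\gamma .
$$

*Proof.* By Lemmas 2.1 and 3.1, the hypothesis of Lemma 3.2 holds. Since $\alpha\rho_R>4\gamma$, the second part of Lemma 3.1 shows that $y^R$ is binary. The step count follows from $\rho_R\le4q\gamma/\alpha$. □

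For a quadratic we have $v_y=v$. Take $\psi_{Prod}$ and the factor $q=10$ used in [10], and start at a minimizer of $v$ on $P$ with $\rho_1\le4\Gamma(v)/p$. Theorem 3.1 then gives

$$
v(Y)\le v^*+(19+9\log_{10}p)\,\Gamma(v).
$$

The gap of $v$ itself also controls the error for a much larger class. The relevant condition is

$$
\tfrac12\Delta^T\nabla^2v(y)\Delta\le M\big(v(y+\Delta)-v(y)-\nabla v(y)^T\Delta\big)\qquad(y,\ y+\Delta\in P). \tag{7}
$$

**Theorem 3.2.** *Let Assumptions 3.1 hold, let $v$ satisfy (7) with some $M>0$, and let $y^0$ minimize $v$ on $P$. Put $\gamma:=\max\{M\Gamma(v),\frac14\alpha p\rho_1\}$. Every run reaches a point with $s(y^r)<\frac14$ within $2+\log_q\big(4\gamma/(\alpha\rho_1)\big)$ steps. The binary point $Y$ nearest to the first such iterate lies in $P$, and*

$$
v(Y)\le v^*+2K\gamma+2\Gamma(v).
$$

*Condition (7) holds with $M=d^2/2$ for every polynomial of degree $d\ge2$ that is convex on $P$.*

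*Proof.* Let $Z$ be a rounding that attains $\Gamma(v,y)$. Insert $\Delta=Z-y$ in (7) and take expectations. This gives

$$
\Gamma(v_y,y)\le M\,\Gamma(v,y)\le\gamma .
$$

By Lemma 3.1, Lemma 3.2 applies, and $s(y^R)\le\gamma/(\alpha\rho_R)<\frac14$. Let $y^r$ be the first iterate with $s(y^r)<\frac14$. Since $\min(t,1-t)\le2t(1-t)$, we have $\|y^r-Y\|_1<\frac12$. Lemmas 2.2 and 3.2 give the bound.

Now let $v$ be a convex polynomial of degree $d$, and put

$$
\pi(t):=(1-t)\,\Delta^T\nabla^2v(y+t\Delta)\Delta .
$$

This polynomial is nonnegative on $[0,1]$ and has degree at most $d-1$. By Taylor's formula, its integral over $[0,1]$ is the bracket in (7). The Gauss–Radau rule on $[0,1]$ with $d$ nodes is exact up to degree $2d-2$. Its weights are positive, and the node $0$ has weight $1/d^2$ [1, 25.4.31]. Hence $\pi(0)\le d^2\int_0^1\pi$, which is (7) with $M=d^2/2$. □

**Remark 3.2.** Exact subproblem solutions are not required. If the left side of (5) is only bounded below by $-\alpha\rho_r|\Delta|^2$, the same proofs apply with $\alpha/2$ in place of $\alpha$.

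Constraints that are not part of $P$ cannot be satisfied exactly in general, but their violation can be bounded.

**Corollary 3.1.** *Let $\psi$ be as in Assumptions 3.1. Let $c_1,\dots,c_m$, $m\ge2$, be $C^2$ near $P$ with $c_i(y^0)\le0$, and let $D>0$, $D'\ge0$. Suppose each $z\in P$ has a rounding $Z$ such that for all $i$ and all $y\in P$*

$$
\mathbb E\big(\nabla c_i(y)^T(Z-z)\big)^2\le D^2,\qquad \tfrac12\mathbb E\,(Z-z)^T\nabla^2c_i(y)(Z-z)\le D'.
$$

*Put $\lambda=D^{-1}\sqrt{2\ln m/K}$ and $v=\lambda^{-1}\ln\sum_ie^{\lambda c_i}$. If $\rho_1$ is small enough, the first binary point $Y$ of every run satisfies*

$$
\max_ic_i(Y)\le D\sqrt{2K\ln m}+KD'.
$$

*Proof.* The matrix $\nabla^2v$ is bounded above by a convex combination of the matrices $\nabla^2c_i+\lambda\nabla c_i\nabla c_i^T$. By Lemma 2.1, $\Gamma(v_y)\le D'+\lambda D^2/2$. Moreover, $\max_ic_i\le v$ and $v(y^0)\le\lambda^{-1}\ln m$. Now apply Theorem 3.1. □

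**Remark 3.3.** For a matrix $A$ and a norm, let $\operatorname{herdisc}(A)=\max_J\min_{\chi\in\{\pm1\}^J}\|A_J\chi\|$, where $J$ ranges over sets of columns. The bitwise rounding of [14], with a random sign for each bit, shows that every $z\in[0,1]^p$ has a rounding with

$$
\|A(Z-z)\|\le\operatorname{herdisc}(A). \tag{8}
$$

Therefore Theorem 3.1 with $v=|A(y-y^0)|^2$ gives the error bound of [12]. Corollary 3.1 with the components of $\pm A(y-y^0)$ gives that of [2].

### 3.2 Sharpness of the bound

**Theorem 3.3.** *Let $q=10$ and $\psi\in\{\psi_{FB},\psi_{Prod}\}$. For infinitely many $p$ there are a 0/1-polytope $P$ and a convex quadratic $v$ with $\Gamma(v)>0$ and the following property. For arbitrarily small values of $\rho_1$, some run of strict local minimizers starts at the minimizer of $v$ and ends at a binary $Y$ with*

$$
v(Y)\ge v^*+\tfrac14(\log_{10}p)\,\Gamma(v).
$$

*Proof.* Let $N=2^L$ and consider the tracking problem

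$$
v(y)=\min\Big\{\sum_{i=1}^Nx_i^2:\ x_{j+1}=x_j+y_j-\tfrac12\quad(1\le j<N)\Big\}.
$$

Its minimizer is $y^0=\frac12\mathbf 1$, with $v^*=0$. The quadratic part of $v$ at $\Delta$ is at most the sum of the squared partial sums of $\Delta$. So Example 2.1 gives $\Gamma(v)\le N/4$. Also $\Gamma(v)>0$, since $v$ is positive at binary points.

The *level* of $j$ is the largest $\ell$ such that $2^\ell$ divides $j$. There are $2^{L-1-\ell}$ indices of level $\ell$. Replace each variable of level $\ell$ by $5^{L-1-\ell}$ copies, and let $P$ be the part of the cube on which the copies agree. Then $p<10^L$. The copies do not change $\Gamma(v)$ and act only as weights in $\Psi$, so we keep working with $y_1,\dots,y_{N-1}$.

For $0\le\ell<L$ let $w^\ell\in\{\pm1\}^N$ be constant on consecutive blocks of length $2^\ell$, with the periodic sign pattern $-,+,+,-$. It changes sign between positions $j$ and $j+1$ exactly when $j$ has level $\ell$. It sums to zero on each consecutive block of length $2^{\ell+1}$, so the vectors $w^\ell$ are orthogonal. For $0\le r\le L$ set

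$$
x^r=\tfrac14\sum_{\ell<r}w^\ell,\qquad y^r_j=\tfrac12+x^r_{j+1}-x^r_j,\qquad \rho_r=\frac{10^r}{8\cdot5^{L-1}} .
$$

Then $y^r_j$ is binary on levels $\ell<r$ and equals $\frac12$ on the other levels. Since $\sum_ix^r_i=0$, the state $x^r$ is optimal for $y^r$, and $v(y^r)=rN/16$. In $\rho_r\Psi$, a variable of level $\ell$ has total weight $2^r5^{r-\ell}/8$.

We check that $y^r$ is a strict local minimizer of $PEN(\rho_r)$. The partial derivatives are $\partial_jv(y^r)=2\sum_{i>j}x^r_i$. They vanish on levels $\ell\ge r$, where also $\psi'(\frac12)=0$. On levels $\ell<r$ their absolute value is below $2^{r-1}$, because the partial sums of $w^\ell$ are bounded by $2^\ell$. There the penalty weight is at least $\frac58 2^r$, and $\psi'(0)=-\psi'(1)=1$. So the KKT conditions hold with strictly positive multipliers for all active bounds.

Let $\Delta$ be supported on levels $\ell\ge r$. The induced change of the optimal state is constant on blocks of length $2^r$, say with values $m_b$. The entries of $\Delta$ on these levels are the differences $m_{b+1}-m_b$, so $|\Delta|^2\le4\sum_bm_b^2$. Hence

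$$
\Delta^T\nabla^2v\,\Delta=2^{r+1}\sum_bm_b^2\ge2^{r-1}|\Delta|^2 .
$$

As $|\psi''(\frac12)|\le2\sqrt2$, the penalty subtracts at most $\frac{\sqrt2}{4}2^r|\Delta|^2$. The second-order sufficient condition follows.

Passing from $y^{r-1}$ to $y^r$ raises $v$ by $N/16$. It lowers $\rho_r\Psi$ by

$$
\frac N{2^r}\cdot\frac58\,2^r\,\psi(\tfrac12)\ge\frac{5N}{32}.
$$

So (4) holds. The case $r=0$ shows that $y^0$ is a strict local minimizer for all parameters up to $1/(8\cdot5^{L-1})$. We may therefore prepend any number of steps that stay at $y^0$. The run ends with $v(y^L)=LN/16\ge\frac14L\,\Gamma(v)$. □

## 4 A penalty approach to nonsmooth convex MINLPs

Inequality constraints in (1), such as big-M constraints, typically produce kinks in $v$. A kink can hold the iterates in place until the penalty parameter is far too large.

**Example 4.1.** On the cube let $y^0=\frac14\mathbf 1$, $\psi=\psi_{Prod}$ and

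$$
v(y)=|\mathbf 1^T(y-y^0)|+\tfrac1p\|y-y^0\|_1 .
$$

Example 2.1 gives $\Gamma(v)\le1$. For $\rho\le2$, all directional derivatives of $v+\rho\Psi$ at $y^0$ are positive. For $\rho>2$ the same holds for feasible directions at $0$, and $0$ has the smaller penalized value. So a sequence of strict local minimizers satisfying (4) can end with the loss $v(0)=(p+1)/4$.

Random weights remove this obstruction. Let $D_1,D_2,\dots$ be a partition of $\{1,\dots,p\}$ into disjunctions, and let

$$
P=\Big\{y\ge0:\ \sum_{j\in D_k}y_j=1\ \text{ for all }k\Big\}. \tag{9}
$$

A free binary variable together with its slack is the case $|D_k|=2$. We use the penalty

$$
S(y):=\sum_k\Big(\sum_{j\in D_k}\sqrt{y_j}-\max_{j\in D_k}\sqrt{y_j}\Big).
$$

For free binary variables this is the sum of the terms $\sqrt{\psi_{Min}}$.

**Algorithm 4.1.** Let $y^0$ minimize $v$ on $P$. Choose $\rho_0>0$, and put $q=1.001$, $\eta=\frac1{16}$ and $\rho_r=\rho_0q^r$. For $r=0,1,\dots$ do the following.

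1. In each $D_k$ select a largest coordinate of $y^r$ as the *leader*. If $S(y^r)\le\frac12$, return the vertex $Y$ whose ones are the leaders.
2. Let $I$ be the set of non-leaders with $y^r_j>0$. Draw independent uniform signs $\varepsilon_j$ for $j\in I$.
3. Let $y^{r+1}$ solve

$$
\min\ v(z)+\frac{\rho_r}2\sum_{j\in I}(1+\eta\varepsilon_j)\frac{z_j}{\sqrt{y^r_j}}\qquad\text{s.t.}\quad z\in P,\quad\operatorname{supp}z\subseteq\operatorname{supp}y^r. \tag{10}
$$

Problem (10) is the continuous relaxation of (1) with modified fixed charges and some variables fixed at zero. It is convex when $v$ is convex.

A *box* is a set $y+\sum_i[-\delta_i,\delta_i](e_{a_i}-e_{b_i})$ contained in $P$. Here the pairs $\{a_i,b_i\}$ are disjoint, each pair lies within one disjunction, and $\delta_i\in\{\frac12,\frac14,\frac18,\dots\}$. Define

$$
\Gamma^\square(v):=\sup\{\Gamma_Q(v):\ Q=P\ \text{ or }Q\text{ is a box}\}.
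$$

For free binary variables, a box fixes some variables and replaces $\{0,1\}$ for the others by two values whose distance is a power of two.

### 4.1 Optimality of the end point

**Lemma 4.1.** *Consider one iteration with $y=y^r$, $z=y^{r+1}$ and $\rho=\rho_r$. Conditionally on the past,*

$$
\mathbb E\big[v(z)+q\rho S(z)\big]\le v(y)+\rho S(y)+\min\Big\{\Gamma^\square(v),\ \frac{\rho S(y)}{256}\Big\}.
$$

*Proof.* Write $S=S(y)=\sum_{j\in I}\sqrt{y_j}$ and $\omega_j=1+\eta\varepsilon_j$. Let $m$ be the optimal value of (10). We have $S(z)\le\sum_{j\in I}\sqrt{z_j}$, and the arithmetic-geometric mean inequality gives

$$
q\sqrt{z_j}\le\frac{\omega_jz_j}{2\sqrt{y_j}}+\frac{q^2\sqrt{y_j}}{2\omega_j}.
$$

Since $q^2\,\mathbb E\omega_j^{-1}=q^2/(1-\eta^2)\le1+\frac1{128}$, it follows that

$$
\mathbb E\big[v(z)+q\rho S(z)\big]\le\mathbb Em+\frac{\rho S}2+\frac{\rho S}{256}. \tag{11}
$$

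The point $y$ is feasible for (10), so $\mathbb Em\le v(y)+\rho S/2$. This proves the bound with the second term of the minimum. For the first term it remains to show

$$
\mathbb Em\le v(y)+\frac{\rho S}2+\Gamma^\square(v)-\frac{\rho S}{256}. \tag{12}
$$

In each disjunction, sort the positive coordinates of $y$ decreasingly, with the leader first. Pair the first with the second, the third with the fourth, and so on. Let $J\subseteq I$ be the set of second members of the pairs, and let $j'$ be the partner of $j\in J$. Each index in $I\setminus J$ directly follows an index in $J$. Therefore

$$
\sum_{j\in J}\sqrt{y_j}\ge\frac S2 .
$$

For $j\in J$ choose a power of two $\delta_j\in(y_j/2,\,y_j]$. For every $U\subseteq J$, the set

$$
Q_U=y+\sum_{j\in U}[-\delta_j,\delta_j](e_j-e_{j'})
$$

is a box, and all its points are feasible for (10).

Let $u(\zeta)=v(\zeta)+\frac\rho2\sum_{j\in I}\zeta_j/\sqrt{y_j}$ be the unperturbed objective. By (3), $Q_U$ has a vertex $z^U$ with

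$$
u(z^U)\le u(y)+\Gamma^\square(v).
$$

These vertices are chosen before the signs are drawn. Put $t^U_j=(z^U_j-y_j)/\sqrt{y_j}$ for $j\in I$. Testing (10) with the points $z^U$, and using $\mathbb E\sum_j\varepsilon_j\sqrt{y_j}=0$, we obtain

$$
\mathbb Em\le u(y)+\Gamma^\square(v)+\frac{\rho\eta}2\,\mathbb E\min_U\sum_{j\in I}\varepsilon_jt^U_j . \tag{13}
$$

By the symmetry of the signs and Lemma A.1,

$$
-\mathbb E\min_U\sum_{j\in I}\varepsilon_jt^U_j=\mathbb E\max_U\sum_{j\in I}\varepsilon_jt^U_j\ge\mathbb E\max_U\sum_{j\in I}\varepsilon_j|t^U_j| .
$$

In the last maximum take $U=\{j\in J:\varepsilon_j=1\}$. The terms with $j\in I\setminus J$ have mean zero, since $U$ is independent of their signs. For $j\in J$, the value $|t^U_j|$ is $\delta_j/\sqrt{y_j}$ if $j\in U$ and zero otherwise. So the expectation is at least

$$
\frac12\sum_{j\in J}\frac{\delta_j}{\sqrt{y_j}}\ge\frac14\sum_{j\in J}\sqrt{y_j}\ge\frac S8 .
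$$

Since $u(y)=v(y)+\rho S/2$ and $\eta/16=1/256$, inequality (13) yields (12). □

**Theorem 4.1.** *Let $P$ be given by (9), let $v$ be convex and continuous on $P$, and put $B:=\max\{\Gamma^\square(v),\,p\rho_0\}$. Algorithm 4.1 solves at most $C\ln(B/\rho_0)$ convex programs in expectation and returns a vertex $Y$ of $P$ with*

$$
\mathbb E\,v(Y)\le v^*+C\,B\ln p .
$$

*Here $C$ is an absolute constant.*

*Proof.* Let $T$ be the index at which the algorithm stops. For $r\le T$ put

$$
X_r=v(y^r)-v^*+\rho_rS(y^r)\ge0,
$$

and let $X_r=X_T$ for $r>T$. Since $S\le p$, we have $X_0\le B$. Let $r_0$ be the last index with $p\rho_{r_0}\le B$. The second bound of Lemma 4.1 gives

$$
\mathbb EX_{r_0}\le B+\sum_{r<r_0}\frac{p\rho_r}{256}\le B+\frac{B}{256(q-1)}\le5B .
$$

The first bound of Lemma 4.1 then gives, for $i\ge0$,

$$
\mathbb EX_{r_0+i}\le5B+B\,\mathbb E\min\{i,(T-r_0)_+\}. \tag{14}
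$$

If $T>r_0+i$, then $X_{r_0+i}\ge\rho_{r_0+i}/2\ge Bq^{i-1}/(2p)$. By Markov's inequality,

$$
\Pr(T>r_0+i)\le\min\{1,\ 2p(5+i)q^{1-i}\}.
$$

Summing over $i$ shows that $\mathbb E(T-r_0)_+=O(\ln p)$. Together with $r_0\le\log_q\big(B/(p\rho_0)\big)$, this bounds the number of convex programs.

Fatou's lemma and (14) give $\mathbb EX_T=O(B\ln p)$. At termination, $\|y^T-Y\|_1$ is twice the sum of the non-leading coordinates. It is therefore at most $2S(y^T)^2\le\frac12$. Lemma 2.2 and $\Gamma(v)\le B$ complete the proof. □

**Remark 4.1.** In two standard cases the boxes cost only a constant factor.

First let $v$ be quadratic. A box contains at most $1/(2\delta)$ pairs of half-width $\delta$ in each disjunction. These pairs can thus be split into at most $1/(2\delta)$ groups, each spanning a translate of $2\delta F$ for a face $F$ of $P$. Rounding the groups independently gives

$$
\Gamma^\square(v)\le\sum_\delta\frac{(2\delta)^2}{2\delta}\,\Gamma(v)=2\Gamma(v).
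$$

Next let $v=\|A(y-y^0)\|$ with free binary variables. Applying (8) separately for each half-width gives $\Gamma^\square(v)\le2\operatorname{herdisc}(A)$. So Theorem 4.1 contains the $O(\log p)$ bound of [5] for arbitrary norms. In Example 4.1 we have $\Gamma^\square(v)\le4$, and for small $\rho_0$ the expected loss of Algorithm 4.1 is $O(\log p)$.

### 4.2 Necessity of the larger gap

For general convex functions, no efficient oracle method has a guarantee like that of Theorem 3.2. The construction is modelled on the random energy model [7].

**Theorem 4.2.** *Let $P=[0,1]^p$ with $p\ge8$. Consider a randomized algorithm that queries the value and a subgradient at no more than $n$ points and returns a vertex $Y$. There are a convex Lipschitz function $v$ and a subgradient oracle for it such that*

$$
\Gamma(v)\le\ln(n+1)+2\ln p+4\qquad\text{and}\qquad\Pr\big(v(Y)\ge v^*+p/2\big)\ge\tfrac12 .
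$$

*Proof.* Let $\xi_Z$, $Z\in\{0,1\}^p$, be independent standard exponential variables. Put $\Theta=[-4p,4p]^p$, $a=\ln(10(n+1))$ and

$$
G(\theta)=\sum_j\ln(1+e^{\theta_j}),\qquad \hat G(\theta)=\max_Z\big(\theta^TZ-\ln\xi_Z\big).
$$

The minimum of independent exponential variables is exponential, with the sum of their rates. Hence $e^{G(\theta)-\hat G(\theta)}$ is standard exponential for each fixed $\theta$. Define

$$
v(y)=\max_{\theta\in\Theta}\big(\theta^Ty-\max\{G(\theta)+a,\hat G(\theta)\}\big),\qquad v_0(y)=\max_{\theta\in\Theta}\big(\theta^Ty-G(\theta)-a\big).
$$

Both functions are convex and Lipschitz, and $v\le v_0$.

Fix $y$ and let $\theta(y)$ attain $v_0(y)$. With probability at least $1-e^{-a}$ we have $\hat G\le G+a$ at $\theta(y)$. In that case $v(y)=v_0(y)$ and $\theta(y)\in\partial v(y)$, and we let the oracle return this subgradient.

Apply this to the queries and the output that the algorithm produces on $v_0$. These points are independent of the $\xi_Z$. So with probability at least $0.9$, the algorithm behaves in the same way on $v$, and

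$$
v(Y)=v_0(Y)=-p\ln(1+e^{-4p})-a .
$$

On the other hand, $v^*\le v_0(\frac12\mathbf 1)=-p\ln2-a$. The loss is then at least $p/2$.

We now bound $\Gamma(v)$. Consider the event that $|\ln\xi_Z|<2p$ for all $Z$, and that $G-\hat G\le2\ln p$ on the grid of spacing $1/p$ in $\Theta$. It fails with probability at most

$$
2^{p+1}e^{-2p}+(8p^2+1)^pe^{-p^2}<0.1 .
$$

Both $G$ and $\hat G$ are 1-Lipschitz in $\|\cdot\|_1$. On this event, therefore, $G-\hat G\le2\ln p+1$ throughout $\Theta$.

Let $c\in\mathbb R^p$, let $\theta$ be its projection onto $\Theta$, and put $b=\sum_j(c_j-\theta_j)_+$. For all $y\in P$,

$$
c^Ty-v(y)\le\max\{G(\theta)+a,\hat G(\theta)\}+b .
$$

Let $Z$ attain $\hat G(\theta)$. Changing one coordinate of $Z$ changes $\ln\xi_Z$ by less than $4p$. Thus $Z_j=1$ if $\theta_j=4p$, and $Z_j=0$ if $\theta_j=-4p$. It follows that $(c-\theta)^TZ=b$. The definition of $v$ gives $v(Z)\le\ln\xi_Z$, so

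$$
c^TZ-v(Z)\ge\hat G(\theta)+b .
$$

Hence $\Gamma(v)\le a+2\ln p+1$, which implies the stated bound.

The large loss and the bound on $\Gamma(v)$ occur together with probability at least $0.8$. By averaging, some realization of the $\xi_Z$ has both asserted properties. □

## 5 Summary

For convex polynomial objectives of fixed degree on any 0/1-polytope, the Fischer–Burmeister and product penalties lead from the relaxed solution to a binary point whose error is $O(\log p)$ times the worst integrality gap. This requires a small initial parameter and a solver that descends to second-order points. The order $\log p$ is attained for quadratics, while the relaxation path and the minimum penalty can lose a factor of order $p^2$.

For nonsmooth convex objectives on products of simplices, random weights give a logarithmic bound in terms of $\Gamma^\square$. The corresponding bound in terms of $\Gamma$ is impossible in the oracle model.

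The upper bounds count subproblems and do not bound the time spent on each. They assume that the continuous subproblem is solvable throughout $P$; other constraints are covered only in the approximate sense of Corollary 3.1.

## Appendix

Lemma 4.1 uses a special case of the contraction principle [13, Chapter 4]. We include the standard proof.

**Lemma A.1.** *Let $\mathcal T\subset\mathbb R^n$ be finite and nonempty, and let $\varepsilon_1,\dots,\varepsilon_n$ be independent uniform signs. Then*

$$
\mathbb E\max_{t\in\mathcal T}\sum_j\varepsilon_j|t_j|\le\mathbb E\max_{t\in\mathcal T}\sum_j\varepsilon_jt_j .
$$

*Proof.* We remove the absolute values one coordinate at a time. Fix $j$, condition on the other signs, and let $b(t)$ denote the sum of the other terms. Then

$$
\begin{aligned}
2\,\mathbb E\max_t\big(b(t)+\varepsilon_j|t_j|\big)&=\max_{t,t'}\big(b(t)+b(t')+|t_j|-|t'_j|\big)\\
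&\le\max_{t,t'}\big(b(t)+b(t')+|t_j-t'_j|\big).
\end{aligned}
$$

By symmetry in $t$ and $t'$, the last maximum is unchanged when $|t_j-t_j'|$ is replaced by $t_j-t_j'$. It therefore equals $2\,\mathbb E\max_t\big(b(t)+\varepsilon_jt_j\big)$. □
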